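\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,indentfirst}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\I}{\mathbf I}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Er}{\mathrm{Er}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\begin{center}
{\Large {\sc Accuracy of scaled Poisson regression}\\
{\sc for areal interpolation: a short proof}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

{\bf Abstract.}
Counts published for one set of zones often have to be redistributed over
another. In a Poisson model for this problem, Do, Thomas-Agnan and Vanhems
(2015) proved that Poisson regression, rescaled to preserve the published
counts, is asymptotically as accurate as the best predictor that knows the
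regression coefficients. We give a short self-contained proof. It has two
steps: an exact error formula, obtained by conditioning on the published
counts, and an inequality for the estimator, adapted from Owen's work on
empirical likelihood. It uses only means and variances, with no limit theorem
and no Taylor expansion. The asymptotic normality of the estimator follows in
a few more lines. We also obtain explicit error bounds that are uniform over
the target zones.

\section{Introduction}

A statistical office may release population counts by district to a user who
needs them on a grid. Areal interpolation predicts the counts on the new
zones, called targets, from those on the original zones, called sources. The
usual rules share out each source count in proportion to area (Goodchild and
Lam 1980) or to an auxiliary variable, or else fit a Poisson regression
(Flowerdew et al.\ 1991). Do et al.\ (2015) compare these rules in a point
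process model. They identify an optimal predictor, which depends on unknown
coefficients, and their main theorem states that its plug-in version, the
scaled regression predictor, attains the optimal error asymptotically. This is
Theorem 5.6 of their arXiv preprint, the version to which we refer throughout.

Their proof goes through the asymptotic theory of the maximum likelihood
estimator (their Theorem 5.1), following Fahrmeir and Kaufmann (1985). They
check a Lindeberg condition for the score and show that the normalized Hessian
converges uniformly on a sequence of ellipsoids. They then expand the
predictor by the mean value theorem and bound a cross term. We know of no
later proof. The estimation step could be approached by the convexity method
of Hjort and Pollard (1993), which uses a quadratic expansion with remainder,
a passage from pointwise to uniform convergence and a lemma on minimizers.
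Finite sample results for related problems rest on self-concordance
(Ostrovskii and Bach 2018) or on covering arguments (Awasthi et al.\ 2021).

These tools can be avoided here. With the identity link the score is a
rational function, and the formula $1/(1+x)=1-x/(1+x)$ bounds the estimation
error directly by two centered sums whose variances are explicit. This device
is due to Owen (1990), who used it to bound the Lagrange multiplier of
empirical likelihood; see also Peng and Schick (2013). As for the cross term,
it is exactly zero, because a target count is binomial given the source
counts. Do et al.\ use this binomial law in their finite distance analysis,
and the resulting orthogonality is standard in small area estimation (Jiang
and Lahiri 2006). Our contribution is to show that these two observations
suffice for the whole theorem.

Sections \ref{model} and \ref{methods} describe the model and the predictors.
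Section \ref{finite} gives the error formula. Section \ref{asymp} gives the
inequality for the estimator, the main theorem (Theorem \ref{main}), two
complements and a toy example. The proofs are collected in the appendix, where
the complete proof of the main theorem consists of sections
\ref{pf-identity}, \ref{pf-key} and \ref{pf-main}.

\section{Poisson model for the counts}\label{model}

A region $\Omega$ is partitioned into sources $S_1,\dots,S_n$. A zone $A$ has
area $|A|$ and carries a known amount $x_A\ge0$ of an auxiliary variable,
which is additive over disjoint zones and treated as nonrandom. The count
$Y_A$ is the number of points in $A$ of a Poisson process. Counts on disjoint
zones are thus independent, and we assume
\[
Y_A\sim\mathcal P(\mu_A),\qquad \mu_A=\gamma_o'Z_A,\qquad
Z_A=k_n\begin{pmatrix}|A|\\ x_A\end{pmatrix},\qquad
\gamma_o=\begin{pmatrix}\alpha_o\\ \beta_o\end{pmatrix}.
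\]
The vector $\gamma_o$ is fixed and unknown. The known factor $k_n>0$ allows
the intensity to grow with $n$; our $Z_A$ is the $\tilde Z_A$ of Do et al.
We write $Y_i,\mu_i,Z_i$ when $A=S_i$, and we suppose $\mu_i>0$. Only
$Y_1,\dots,Y_n$ are observed.

As in Do et al., each target $T$ lies within one source, which we always
denote by $S$. The expected share of $T$ in $S$ is $p=\mu_T/\mu_S\in[0,1]$.

\section{Methods}\label{methods}

\subsection{Prediction rules}

The areal weighting and dasymetric predictors are
\[
\hat Y_T^{DAW}=\frac{|T|}{|S|}\,Y_S,\qquad
\hat Y_T^{DAX}=\frac{x_T}{x_S}\,Y_S\quad(x_S>0).
\]
The regression methods use the log likelihood, which up to a constant is
\[
l_n(\gamma)=\sum_{i}\big(Y_i\ln(\gamma'Z_i)-\gamma'Z_i\big).
\]
Here and below, a term with the factor $Y_i$ is read as zero when $Y_i=0$.
The estimator $\hat\gamma_n$ is any maximizer of $l_n$ over
\[
\Gamma_n=\{\gamma:\ \gamma'Z_i\ge0\text{ for all }i\},
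\]
chosen as a function of the source counts. We assume that the $Z_i$ span
$\mathbb R^2$. A maximizer then exists, since the likelihood is continuous on
$\Gamma_n$, positive at $\gamma_o$ and tends to zero at infinity. We also
allow a \emph{constrained fit}, in which $\Gamma_n$ is replaced by a closed
convex subset containing $\gamma_o$.

The regression, scaled regression and composite predictors are
\[
\hat Y_T^{REG}=\hat\gamma_n'Z_T,\qquad
\hat Y_T^{ScR}=\hat p\,Y_S,\qquad
\hat Y_T^{C}=p\,Y_S,\qquad\text{where}\quad
\hat p=\frac{\hat\gamma_n'Z_T}{\hat\gamma_n'Z_S}.
\]
The last denominator can vanish only if $Y_S=0$, and when it does we put
$\hat p=0$. The composite predictor requires $\gamma_o$ and serves as a
benchmark.

\subsection{Error criterion}

A predictor $\hat Y_T$ is any function of the source counts, and its error is
$\Er_T=\E(\hat Y_T-Y_T)^2$. The asymptotic theorems of Do et al.\ concern the
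restricted error $\E[(\hat Y_T-Y_T)^2\ind_Q]$, where the event $Q$ has
probability close to one. We treat both.

\section{Accuracy of an arbitrary predictor: finite distance assessment}
\label{finite}

The first lemma compares any predictor with the composite one.

\begin{lemma}\label{identity}
For every predictor $\hat Y_T$ and every event $Q$ determined by the source
counts,
\begin{equation}\label{split}
\E\big[(\hat Y_T-Y_T)^2\ind_Q\big]
=\E\big[(\hat Y_T-\hat Y_T^C)^2\ind_Q\big]+p(1-p)\,\E[Y_S\ind_Q].
\end{equation}
In particular, $\hat Y_T^C$ has the smallest error of all predictors, namely
\[
\Er_T^C=p(1-p)\mu_S=\mu_T-\frac{\mu_T^2}{\mu_S}.
\]
\end{lemma}

\noindent The composite predictor is linear and unbiased, and it equals
$w\hat Y_T^{DAW}+(1-w)\hat Y_T^{DAX}$ for
$w=\alpha_o|S|/(\alpha_o|S|+\beta_ox_S)$. The lemma therefore contains the
optimality statements of Theorem 4.5 of Do et al.\ (where the numerator of $w$
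is misprinted). It also shows that a rule $qY_S$ with a fixed share $q$, such
as areal weighting or the dasymetric rule, has error
\begin{equation}\label{fixedshare}
\Er_T^C+(q-p)^2(\mu_S^2+\mu_S).
\end{equation}
For scaled regression, it remains to show that $\hat p$ is close to $p$.

\section{Accuracy of the regression methods: asymptotic assessment}
\label{asymp}

We now let $n\to\infty$. All sources and targets may change with $n$. The
symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius
norm of a matrix, and $\preceq$ is the usual order on symmetric matrices.

\subsection{The maximum likelihood estimator}

We work under two conditions.
\begin{itemize}
\item[(C1)] There are constants $K,M$ such that $\|Z_i\|\le K\mu_i$ and
$\mu_i\le M$ for all $n,i$.
\item[(C2)] The smallest eigenvalue $\lambda_{\min}(\sum_iZ_iZ_i')$ tends to
infinity.
\end{itemize}
The second condition is that of Do et al. Their first condition places the
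$Z_i$ in a compact set, and they use it with the means $\mu_i$ bounded away
from zero (see the proof of their Lemma 7.1). This implies (C1). When
$\alpha_o,\beta_o>0$, boundedness of the $Z_i$ alone implies (C1).

Define the information matrix and two scalars by
\[
F_n=\sum_i\frac{Z_iZ_i'}{\mu_i},\qquad
\eps_n=\frac{K}{\sqrt{\lambda_{\min}(F_n)}},\qquad
\rho_n=\eps_n\big\|F_n^{1/2}(\hat\gamma_n-\gamma_o)\big\|.
\]
Since $F_n\succeq M^{-1}\sum_iZ_iZ_i'$, the two conditions give $\eps_n\to0$.
By definition, $\rho_n$ controls the estimation error:
\begin{equation}\label{control}
K\|\hat\gamma_n-\gamma_o\|\le\rho_n .
\end{equation}
The next lemma is the only property of the estimator that the main theorem
needs.

\begin{lemma}\label{key}
Under (C1), for every $n$,
\[
\E\Big[\frac{\rho_n}{1+\rho_n}\Big]\le3\eps_n .
\]
\end{lemma}

\noindent Its proof also gives Theorem 5.1 of Do et al., which we record
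although we shall not use it.

\begin{theorem}\label{normal}
Under (C1) and (C2),
\begin{itemize}
\item[(i)] $\hat\gamma_n\to_p\gamma_o$;
\item[(ii)] $F_n^{1/2}(\hat\gamma_n-\gamma_o)\to_d\mathcal N(0,\I)$.
\end{itemize}
For a constrained fit, we assume in (ii) that the parameter sets contain a
fixed ball centered at $\gamma_o$.
\end{theorem}

\subsection{Regression predictors}

We come to the main theorem. Let $Q_n=\{\rho_n\le\sqrt{\eps_n}\}$.

\begin{theorem}\label{main}
Assume (C1) and (C2), and let $n$ be so large that $\eps_n\le1/4$. Then
$\Prob(Q_n)\ge1-5\sqrt{\eps_n}$, and for every target $T$,
\begin{equation}\label{close}
|\hat Y_T^{ScR}-\hat Y_T^C|\le2\sqrt{\eps_n}\,Y_S\quad\text{on }Q_n,
\end{equation}
\begin{equation}\label{bounds}
-(M+1)\,\eps_n^{1/4}\le
\E\big[(\hat Y_T^{ScR}-Y_T)^2\ind_{Q_n}\big]-\Er_T^C
\le4(M+1)^2\eps_n .
\end{equation}
In particular $\Prob(Q_n)\to1$, and for each $\eta>0$, all large $n$ and all
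targets $T$,
\begin{equation}\label{original}
\mu_T-\frac{\mu_T^2}{\mu_S}-\eta
<\E\big[(\hat Y_T^{ScR}-Y_T)^2\ind_{Q_n}\big]
<\mu_T-\frac{\mu_T^2}{\mu_S}+\eta .
\end{equation}
\end{theorem}

\noindent Statement \eqref{original} is Theorem 5.6 of Do et al., with events
that depend neither on $\eta$ nor on $T$. Since $\E Y_S\le M$, inequality
\eqref{close} gives $\hat Y_T^{ScR}-\hat Y_T^C\to_p0$, which is their Lemma
5.5. By \eqref{split} and \eqref{close}, no predictor improves on the error of
scaled regression on $Q_n$ by more than $4(M+1)^2\eps_n$.

The same events serve for the unscaled predictor, and give the error statement
of their Theorem 5.4.

\begin{proposition}\label{reg}
Under (C1) and (C2), uniformly over the targets,
\[
\E\big[(\hat Y_T^{REG}-Y_T)^2\ind_{Q_n}\big]-\mu_T\to0 .
\]
\end{proposition}

\noindent Scaling therefore saves $\mu_T^2/\mu_S$ asymptotically. Our last
result shows that the restriction to $Q_n$ can be dropped if the estimated
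share is kept between $0$ and $1$.

\begin{proposition}\label{full}
Let $\bar p$ be the point of $[0,1]$ nearest to $\hat p$. Under (C1), for
every $n$ and $T$,
\[
0\le\E(\bar p\,Y_S-Y_T)^2-\Er_T^C\le72\,(1+5M+M^2)\,\eps_n^2 .
\]
\end{proposition}

\noindent If $\alpha_o,\beta_o\ge0$ and the fit is constrained to nonnegative
coefficients, then $\bar p=\hat p$, and the bound applies to
$\hat Y_T^{ScR}$ itself.

\subsection{Toy example}

Let $n$ be even and $\alpha_o=\beta_o=a>0$. Take $Z_i=(2,0)'$ for half of the
sources and $Z_i=(2,2)'$ for the others. Both conditions hold, and $\eps_n^2$
is of order $1/n$. In a source of the second kind, consider a target with
$Z_T=(1,2)'$, so that $\mu_S=4a$ and $p=3/4$.

Areal weighting uses the share $1/2$ and the dasymetric rule the share $1$. By
\eqref{fixedshare}, both have error $a+a^2$. The restricted error of the
regression predictor tends to $3a$, which is better if $a>2$ and worse if
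$a<2$. That of scaled regression tends to $3a/4$, which is the smallest value
for every $a$.

\section{Conclusion}

The accuracy of scaled regression comes from two facts. Its excess error is
exactly its mean square distance to the composite predictor, and the first
order condition for the likelihood shows that this distance is small on an
event of high probability. The same reasoning applies, with other constants,
to any fixed number of nonnegative additive auxiliary variables. It does rely
on the identity link and on the Poisson assumption, so point processes with
interaction would need a different argument.

\section{Appendix}

\subsection{Proofs}

We omit the index $n$ and write $h=\hat\gamma-\gamma_o$.

\subsubsection{Proof of Lemma \ref{identity}}\label{pf-identity}

The counts on $T$, on $S\setminus T$ and on the other sources are independent
Poisson variables. Given $Y_1,\dots,Y_n$, the count $Y_T$ is therefore
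binomial with parameters $Y_S$ and $p$, and
\[
\E\big[(\hat Y_T-Y_T)^2\mid Y_1,\dots,Y_n\big]
=(\hat Y_T-pY_S)^2+p(1-p)Y_S .
\]
Multiply by $\ind_Q$ and take expectations. The last assertion is the case
where $Q$ is the sure event.\qed

\subsubsection{Proof of Lemma \ref{key}}\label{pf-key}

Put $u=F^{1/2}h$ and $v_i=F^{-1/2}Z_i/\mu_i$. Then $\rho=\eps\|u\|$ and
\[
\hat\gamma'Z_i=\mu_i(1+v_i'u),\qquad \|v_i\|\le\eps,\qquad
\sum_i\mu_iv_iv_i'=\I .
\]
Let $U=\sum_i(Y_i-\mu_i)v_i$ and $W=\sum_iY_iv_iv_i'$. Their means are $0$ and
$\I$. As the $Y_i$ are independent with variances $\mu_i$,
\begin{equation}\label{moments}
\E\|U\|^2=\sum_i\mu_i\|v_i\|^2=2,\qquad
\E\|W-\I\|^2=\sum_i\mu_i\|v_i\|^4\le2\eps^2 .
\end{equation}

The likelihood is positive at $\hat\gamma$, so $0<1+v_i'u\le1+\rho$ whenever
$Y_i>0$. The formula $1/(1+x)=1-x/(1+x)$ gives
\begin{equation}\label{score}
F^{-1/2}\nabla l(\hat\gamma)
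=\sum_i\Big(\frac{Y_i}{1+v_i'u}-\mu_i\Big)v_i
=U-\sum_i\frac{Y_i\,v_iv_i'}{1+v_i'u}\,u .
\end{equation}
On the segment from $\gamma_o$ to $\hat\gamma$, the function $l$ is largest at
$\hat\gamma$. Hence $h'\nabla l(\hat\gamma)\ge0$, that is, the scalar product
of \eqref{score} with $u$ is nonnegative. Therefore
\[
\|u\|\,\|U\|\ \ge\ \sum_i\frac{Y_i(v_i'u)^2}{1+v_i'u}
\ \ge\ \frac{u'Wu}{1+\rho}
\ \ge\ \big(1-\|W-\I\|\big)\frac{\|u\|^2}{1+\rho}.
\]
Multiplying by $\eps/\|u\|$ and using $\rho/(1+\rho)\le1$, we obtain
\begin{equation}\label{pointwise}
\frac{\rho}{1+\rho}\le\eps\|U\|+\|W-\I\|,
\end{equation}
which is also true if $u=0$. By \eqref{moments}, the right side has
expectation at most $2\sqrt2\,\eps\le3\eps$.\qed

\subsubsection{Proof of Theorem \ref{normal}}

Lemma \ref{key} gives $\rho\to_p0$, and (i) follows from \eqref{control}.

By (C1), the set $\Gamma_n$ contains the ball of radius $1/K$ centered at
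$\gamma_o$; for a constrained fit, a fixed ball is available by assumption.
So with probability tending to one, $\rho<1$ and $\hat\gamma$ is an interior
maximizer. Then \eqref{score} vanishes, which means that
\[
U=\widehat Wu,\qquad\text{where}\qquad
\frac{W}{1+\rho}\preceq
\widehat W:=\sum_i\frac{Y_i\,v_iv_i'}{1+v_i'u}
\preceq\frac{W}{1-\rho}.
\]
Since $W\to_p\I$ by \eqref{moments}, we have $\widehat W\to_p\I$. By Slutsky's
lemma, it suffices to show that $U\to_d\mathcal N(0,\I)$. For
$t\in\mathbb R^2$,
\[
\E e^{\mathrm it'U}
=\exp\sum_j\mu_j\big(e^{\mathrm it'v_j}-1-\mathrm it'v_j\big).
\]
Because $\sum_j\mu_j(t'v_j)^2=\|t\|^2$, the exponent differs from
$-\|t\|^2/2$ by at most $\sum_j\mu_j|t'v_j|^3/6\le\eps\|t\|^3/6$, which tends
to zero.\qed

\subsubsection{Proof of Theorem \ref{main}}\label{pf-main}

Lemma \ref{key} and Markov's inequality give
$\Prob(Q^c)\le3\eps(1+\sqrt\eps)/\sqrt\eps\le5\sqrt\eps$.

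By \eqref{control} and (C1), $\|h\|\,\|Z_S\|\le\rho\mu_S$. Both $Z_T$ and
$pZ_S$ lie coordinatewise between $0$ and $Z_S$, so
$\|Z_T-pZ_S\|\le\|Z_S\|$. Since $\gamma_o'(Z_T-pZ_S)=0$, we get for $\rho<1$
\begin{equation}\label{share}
|\hat p-p|=\frac{|h'(Z_T-pZ_S)|}{\mu_S+h'Z_S}\le\frac{\rho}{1-\rho}.
\end{equation}
On $Q$ this is at most $2\sqrt\eps$, which proves \eqref{close}.

The event $Q$ is determined by the source counts, so Lemma \ref{identity}
yields
\[
\E\big[(\hat Y_T^{ScR}-Y_T)^2\ind_Q\big]-\Er_T^C
=\E\big[(\hat p-p)^2Y_S^2\ind_Q\big]-p(1-p)\,\E[Y_S\ind_{Q^c}].
\]
We have $\E Y_S^2\le(M+1)^2$. The first term on the right thus lies between
$0$ and $4(M+1)^2\eps$. By the Cauchy--Schwarz inequality, the subtracted term
lies between $0$ and $\frac14(M+1)\Prob(Q^c)^{1/2}\le(M+1)\eps^{1/4}$. This
proves \eqref{bounds}, and \eqref{original} follows since $\eps\to0$.\qed

\subsubsection{Proof of Proposition \ref{reg}}

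Write
\[
(\hat Y_T^{REG}-Y_T)\ind_Q
=(\mu_T-Y_T)+h'Z_T\ind_Q+(Y_T-\mu_T)\ind_{Q^c}.
\]
The first term has $L^2$ norm $\sqrt{\mu_T}\le\sqrt M$. The second is bounded
in absolute value by $M\sqrt\eps$. Since
$\E(Y_T-\mu_T)^4=\mu_T+3\mu_T^2$, the third has $L^2$ norm at most
$\big((M+3M^2)\Prob(Q^c)\big)^{1/4}$. The last two bounds tend to zero and do
not depend on $T$, so the triangle inequality gives the result.\qed

\subsubsection{Proof of Proposition \ref{full}}

We have $|\bar p-p|\le3\rho/(1+\rho)$. For $\rho\le1/2$ this follows from
\eqref{share}, and otherwise from $|\bar p-p|\le1$. By Lemma \ref{identity}
and \eqref{pointwise}, the excess error equals
\[
\E\big[(\bar p-p)^2Y_S^2\big]
\le18\,\eps^2\,\E\big[Y_S^2\|U\|^2\big]+18\,\E\big[Y_S^2\|W-\I\|^2\big].
\]
Put $\xi_i=Y_i-\mu_i$ and $c=1+5M+M^2$. For $i\ne j$, at least one of
$\xi_i,\xi_j$ is independent of the remaining factors in $Y_S^2\xi_i\xi_j$, so
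this product has mean zero. Moreover $\E[Y_S^2\xi_i^2]$ equals
$(\mu_S+\mu_S^2)\mu_i$ if $S_i\ne S$, and $(1+5\mu_S+\mu_S^2)\mu_i$ if
$S_i=S$. In both cases it is at most $c\mu_i$. Expanding the squares as in
\eqref{moments} gives $\E[Y_S^2\|U\|^2]\le2c$ and
$\E[Y_S^2\|W-\I\|^2]\le2c\eps^2$. The excess error is therefore at most
$72c\eps^2$.\qed

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\item Awasthi, P., Das, A., Sen, R. and Suresh, A. T. (2021). On the benefits
of maximum likelihood estimation for regression and forecasting.
arXiv:2106.10370.
\item Do, V. H., Thomas-Agnan, C. and Vanhems, A. (2015). Accuracy of areal
interpolation methods for count data. \emph{Spatial Statistics} 14, 412--438.
Preprint arXiv:1501.07506.
\item Fahrmeir, L. and Kaufmann, H. (1985). Consistency and asymptotic
normality of the maximum likelihood estimator in generalized linear models.
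\emph{Annals of Statistics} 13, 342--368.
\item Flowerdew, R., Green, M. and Kehris, E. (1991). Using areal
interpolation methods in geographic information systems. \emph{Papers in
Regional Science} 70, 303--315.
\item Goodchild, M. F. and Lam, N. S.-N. (1980). Areal interpolation: a
variant of the traditional spatial problem. \emph{Geo-Processing} 1, 297--312.
\item Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of
convex processes. Research report, available as arXiv:1107.3806.
\item Jiang, J. and Lahiri, P. (2006). Mixed model prediction and small area
estimation. \emph{Test} 15, 1--96.
\item Ostrovskii, D. and Bach, F. (2018). Finite-sample analysis of
M-estimators using self-concordance. arXiv:1810.06838.
\item Owen, A. (1990). Empirical likelihood ratio confidence regions.
\emph{Annals of Statistics} 18, 90--120.
\item Peng, H. and Schick, A. (2013). Empirical likelihood approach to
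goodness of fit testing. arXiv:1307.5982.
\end{list}

\end{document}
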